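# A Sharp Holding–Loss Inequality For Finite Capacity Queues And Sharing Economy Platforms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pool of limited capacity receives random supply and serves random demand. For independent i.i.d. supply and demand with finite variances, we bound the mean content of the pool by its loss rates and two moments of the net input. The bound holds at every capacity and every load, and its coefficient cannot be lowered at any positive ratio of the two loss rates. The coefficient runs from Kingman's $1/2$ to Scarf's $1/4$. For Lévy inputs with finite variance, the result gives the exact worst case at all positive loss rates: Brownian motion when supply is below demand, and a Poisson process with drift otherwise. For a fixed batch size we obtain an explicit reserve that meets a loss target under every demand law with given mean and variance. In heavy traffic it is within a factor $7/5$ of the smallest such reserve.

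## 1. INTRODUCTION

A sharing economy platform recruits suppliers in batches, keeps them in a pool of limited size and assigns them to customers. A large pool is costly to hold, while a small one turns away both suppliers and customers. Kim and Yeun [12] describe this operation by a $G^v/M/1/w$ queue and ask how to choose the batch size $v$ and the company reserve $w-v$. They exchange occupied and vacant places to obtain a congruent bulk service queue, and they evaluate the cost numerically for exponential posting times. A manager, however, seldom knows more than a mean and a variance. The question of this paper is what those two numbers guarantee about holding and loss.

With unlimited capacity the classical answer is Kingman's bound [13]: mean waiting time multiplied by mean idle time per customer is at most half the variance of the net input. For a single period, Scarf's bound [17] says that mean leftover multiplied by mean shortage is at most a quarter of the variance. Extremal problems for the unlimited queue remain active [8][14].

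The finite model goes back to Moran [16] and Daley [7]. Its known results include loss formulas that involve the whole input law [1], truncation identities under structural conditions [5], exponential bounds [6] and heavy traffic limits [3]. Kingman's moment calculation does not close in this model, because the second boundary adds an unknown; see [18, Section 10.2].

Let $u$ and $d$ be the supply and the demand lost per cycle in equilibrium. Let $R$ be the mean content after a posting minus the mean batch, and let $X$ be supply minus demand in one cycle. For independent i.i.d. supply and demand with finite variances, any capacity, and $d>0$, we prove

$$d\,R\le K(u/d)\,\mathbb E[X^2],\qquad 
K(\rho)=\begin{cases}\dfrac{1-\rho+\rho\log\rho}{2(1-\rho)^2},&0\le\rho<1,\\[2mm] \dfrac14,&\rho\ge1,\end{cases}\tag{1.1}$$

where $K(0)=1/2$. No value $K(\rho)$ with $\rho>0$ can be lowered.

For $u<d$, the inequality says that the holding–loss curve of the Brownian approximation is a true upper bound for every input, with no heavy traffic or light tail assumption. For $u\ge d$ we prove more: Scarf's single period inequality holds unchanged in equilibrium. Kingman's bound has a martingale version [9], but (1.1) is false for martingale inputs. To our knowledge (1.1) is new.

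The congruence used in [12] exchanges the two branches of (1.1). For a fixed batch, one branch therefore bounds the occupied part of the reserve and the other bounds the vacant part. Their sum is a formula for the reserve itself.

The proof borrows three ideas. The derivative of a singular control value function is a stopping value [2][11]. Mean passage times are subadditive, as in Lorden's overshoot bound [15]. A queue can be compared with a diffusion through the queue's own Poisson equation [4]. We do not use the proportionality formulas (3.6)–(3.7) of [12].

Section 2 sets up the two congruent models. Section 3 proves (1.1), its sharpness, and its integer and continuous time forms. Section 4 derives the reserve formula, and Section 5 returns to the $G^v/M/1/w$ platform with a numerical case.

## 2. THE PLATFORM MODEL AND ITS CONGRUENT MODEL

In Model 1, let $I_n\ge0$ be the content just before the $n$th posting, $V_n$ the batch offered, and $D_n$ the demand up to the next posting. The part of a batch that exceeds the capacity $w$ is rejected, and unmet demand is lost:

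$$Y_n=\min(I_n+V_n,w),\qquad I_{n+1}=(Y_n-D_n)^+.\tag{2.1}$$

Throughout, $\{V_n\}$ and $\{D_n\}$ are **independent i.i.d. sequences with finite variances**. Negative values are allowed, since Model 2 needs them. If $V_n$ is a service requirement and $D_n$ an interarrival time, then $I_n$ is the waiting time in a $GI/GI/1$ queue whose workload is capped at $w$.

An *equilibrium* is any stationary version of the chain $\{I_n\}$. One exists because the update is continuous and $I_{n+1}\le(w-D_n)^+$. The same bound makes $I$ integrable. Table 1 lists the equilibrium quantities.

| Variables | Descriptions |
|---|---|
| $X=V-D$ | Net input in one cycle |
| $m,\ \sigma^2,\ m_2$ | Mean, variance and second moment of $X$ |
| $\mu=\lvert m\rvert$ | Imbalance of supply and demand |
| $u=\mathbb E(I+V-w)^+$ | Supply lost per cycle |
| $d=\mathbb E(D-Y)^+$ | Demand lost per cycle |
| $H=\mathbb E I$ | Mean leftover |
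| $R=\mathbb EY-\mathbb EV=H-u$ | Mean reserve held |

**Table 1.** Notation

Taking expectations in (2.1) gives the flow balance

$$u-d=m.\tag{2.2}$$

A *fixed batch platform* has $V\equiv v\le w$, and its reserve is $s=w-v$. In this case $Z_n=Y_n-v$ satisfies

$$Z_{n+1}=\min\{(Z_n+X_n)^+,\,s\},\tag{2.3}$$

and

$$R=\mathbb EZ,\qquad u=\mathbb E(Z+X-s)^+,\qquad d=\mathbb E(-Z-X)^+.$$

Every random walk reflected in $[0,s]$ with square integrable steps arises in this way.

Model 2 is the vacancy process $s-Z_n$. It satisfies (2.3) with $-X_n$ in place of $X_n$, so it is again a fixed batch platform. The congruence preserves $s,\mu,\sigma^2,m_2$ and acts by

$$(R,u,d)\longmapsto(s-R,\,d,\,u).\tag{2.4}$$

## 3. EMBEDDED PROCESS AND CONTINUOUS PARAMETER BOUNDS

Consider the general Model 1 and assume $d>0$. For $x\in\mathbb R$ put

$$x_0=x,\qquad x_{n+1}=\min(x_n+V_n,w)-D_n,$$

and define

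$$N(x)=\inf\{n\ge0:x_n<0\},\qquad \varphi(x)=\mathbb E N(x).$$

Thus $\varphi(x)$ is the mean number of cycles until the first shortage, and $\varphi(x)=0$ for $x<0$.

The function $\varphi$ is bounded. Indeed, $d>0$ and $Y\ge\min(V,w)$ imply that $P\{D>w\}>0$ or $P\{X<-\eta\}>0$ for some $\eta>0$. In the first case every cycle has a fixed positive chance of a shortage. In the second, choose $b>0$ with $P\{w-D\le b\}>0$. One such cycle, followed by more than $b/\eta$ cycles with $X<-\eta$, produces a shortage from any starting point. In both cases $N(x)$ has a geometric tail, uniformly in $x$.

The update $x_n\mapsto x_{n+1}$ is nondecreasing and $1$-Lipschitz. Drive the paths from $x$ and from $x+t$, where $t\ge0$, by the same input. The upper path is nonnegative before time $N(x)$ and is below $t$ at that time. The strong Markov property gives

$$0\le\varphi(x+t)-\varphi(x)\le\varphi(t),\qquad x\in\mathbb R,\ t\ge0.\tag{3.1}$$

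Let $\psi(y)=\mathbb E\varphi(y-D)$ and $c=\psi(w)\ge0$. Conditioning on the first cycle yields

$$\varphi(x)=1+\mathbb E\psi(\min(x+V,w))\le1+c,\qquad x\ge0.\tag{3.2}$$

Now define

$$f(x)=\int_0^x\varphi(z)\,dz,\qquad h(y)=\mathbb Ef(y-D),$$

$$h_w(y)=h(\min(y,w))+c\,(y-w)^+,\qquad J(x)=\mathbb E h_w(x+V).$$

The function $f$ is convex and Lipschitz, and it vanishes on $(-\infty,0]$. Almost everywhere, $h'(y)=\psi(y)$ and $h_w'(y)=\psi(\min(y,w))\in[0,c]$. Hence $h_w\le h$, the function $J$ is $c$-Lipschitz, and

$$J(x)\le\mathbb Ef(x+X),\qquad x\in\mathbb R.\tag{3.3}$$

By (3.2), $J'=\varphi-1$ almost everywhere on $[0,\infty)$. With $\gamma=J(0)$ this gives

$$J(x)=\gamma+f(x)-x,\qquad x\ge0.\tag{3.4}$$

In equilibrium, $\mathbb EJ(I)=\mathbb Ef(Y-D)+cu=\mathbb Ef(I)+cu$. Comparison with (3.4) identifies the constant:

$$\gamma=H+cu=R+(1+c)u.\tag{3.5}$$

The number $c$ depends on the whole input law, but it will cancel. The analysis now splits according to the sign of $m$.

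### 3.1. Process of Type 1: Supply Below Demand

Let $m<0$, so that $d=u+\mu>0$. Fix $t\ge0$ and put $A(z)=f(t+z)-f(z)$. Then $A(0)=f(t)$, and (3.1) gives $0\le A'\le\varphi(t)$ almost everywhere. For $y$ of either sign it follows that

$$\int_0^t[f(x+y)-f(x)]\,dx=\int_0^yA(z)\,dz\le yf(t)+\frac{y^2}{2}\varphi(t).\tag{3.6}$$

By (3.3) and (3.4), $\mathbb Ef(x+X)-f(x)\ge\gamma-x$ for $x\ge0$. Set $y=X$ in (3.6) and take expectations:

$$B(t):=\int_0^t(\gamma-x)\,dx+\mu f(t)\le\frac{m_2}{2}\,\varphi(t).\tag{3.7}$$

Put $\theta=2\mu/m_2$. Then (3.7) gives, almost everywhere,

$$B'(t)=\gamma-t+\mu\varphi(t)\ge\gamma-t+\theta B(t).$$

Integrate from $B(0)=0$, and then use (3.7) and (3.2):

$$\int_0^te^{\theta(t-x)}(\gamma-x)\,dx\le B(t)\le\frac{m_2}{2}(1+c).\tag{3.8}$$

For $t>0$ let

$$R^B_t=\frac1\theta-\frac{t}{e^{\theta t}-1},\qquad u^B_t=\frac{\mu}{e^{\theta t}-1}.\tag{3.9}$$

Here $R_t^B$ is the mean of the density proportional to $e^{-\theta x}$ on $[0,t]$. The two quantities in (3.9) are the mean content and the overflow rate of Brownian motion with drift $-\mu$ and variance $m_2$, reflected in $[0,t]$ [10, Chapter 5].

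Divide (3.8) by $(e^{\theta t}-1)/\theta$ and substitute (3.5):

$$R\le R^B_t+(1+c)(u^B_t-u).$$

If $u>0$, the choice $t=\theta^{-1}\log(d/u)$ makes the last term vanish. If $u=0$, let $t\to\infty$. We have proved the following.

**Theorem 1.** *If $m<0$, every equilibrium of Model 1 satisfies*

$$R\le\frac{m_2}{2\mu}\Big(1-\frac u\mu\log\frac du\Big)=\frac{m_2}{2}\int_0^1\frac{x\,dx}{u+\mu x}=\frac{K(u/d)\,m_2}{d},\tag{3.10}$$

*where the logarithmic term is zero when $u=0$.*

At $u=0$ the right side is $m_2/(2\mu)$. This is the second moment form of Kingman's bound, and it exceeds $\sigma^2/(2\mu)$ by $\mu/2$.

For integer data, Brownian motion can be replaced by a queue. Suppose that $V$, $D$ and $w$ are integer valued, and put

$$\alpha=\tfrac12\mathbb E[X(X+1)],\qquad \beta=\tfrac12\mathbb E[X(X-1)]=\alpha+\mu.$$

Assume $\alpha>0$. The $M/M/1/k$ queue with arrival rate $\alpha$ and service rate $\beta$ has input drift $m$ and variance rate $m_2$. Its equilibrium law is $\pi_k(x)\propto(\alpha/\beta)^x$ on $\{0,\dots,k\}$. Denote its mean by $R_k$ and its loss rate by $u_k=\alpha\pi_k(k)$.

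Taking integer parts commutes with the update, so $\varphi(x)=\varphi(\lfloor x\rfloor)$. For integers $i$ and $k\ge0$, inequality (3.1) with $x=i-\frac12$ and $t=k+\frac12$ gives

$$0\le\varphi(k+i)-\varphi(i-1)\le\varphi(k).$$

The sums $A_i=\sum_{x=0}^k\varphi(x+i)$ therefore satisfy $A_{-1}=f(k)$ and $0\le A_i-A_{i-1}\le\varphi(k)$.

For an integer $j$, the sum $\sum_{x=0}^k[f(x+j)-f(x)]$ equals $\sum_{i=0}^{j-1}A_i$ if $j\ge0$, and $-\sum_{i=j}^{-1}A_i$ if $j<0$. In both cases it is at most $jf(k)+\frac12j(j+1)\varphi(k)$. As in (3.7),

$$B_k:=\sum_{x=0}^k(\gamma-x)+\mu f(k)\le\alpha\varphi(k).$$

We have $B_0=\gamma$ and

$$B_{k+1}=B_k+\gamma-k-1+\mu\varphi(k)\ge(\beta/\alpha)B_k+\gamma-k-1.$$

By induction, $\sum_{x=0}^k(\beta/\alpha)^{k-x}(\gamma-x)\le B_k\le\alpha(1+c)$. Multiplying by $\pi_k(k)$ and using (3.5) gives

$$R\le R_k+(1+c)(u_k-u).$$

Averaging this inequality over two consecutive values of $k$ proves the next result.

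**Theorem 2.** *Let $V,D,w$ be integer valued, with $m<0$ and $\alpha>0$. For every integer $k\ge0$ and every $p\in[0,1]$,*

$$u\ge(1-p)u_k+pu_{k+1}\quad\Longrightarrow\quad R\le(1-p)R_k+pR_{k+1}.$$

Both sides are equalities, with $p=0$, for the fixed batch platform with $s=k$ and $X\in\{-1,0,1\}$. In that case $\alpha=P\{X=1\}$, $\beta=P\{X=-1\}$, and $Z$ has law $\pi_k$.

The same example shows that **Theorem 1 is sharp**. Fix $\rho\in(0,1)$, and take $s=k$ and $X=\pm1$ with $(\alpha/\beta)^{k+1}=\rho$. Then $m_2=1$ and

$$\frac ud=\rho,\qquad d=\frac{\mu}{1-\rho},\qquad R=\frac\alpha\mu-\frac{(k+1)\rho}{1-\rho}.$$

As $k\to\infty$ we have $\alpha\to\frac12$ and $(k+1)\mu\to-\frac12\log\rho$. Hence $dR\to K(\rho)$.

### 3.2. Process of Type 2: Supply At Least Demand

Let $m\ge0$, and keep the assumption $d>0$. Define

$$M(x)=\mathbb Ef(x+X-m)-f(x),$$

which is nonnegative by Jensen's inequality. For every real $y$,

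$$\int_{\mathbb R}[f(x+y)-f(x)-y\varphi(x)]\,dx=\int_0^y\!\!\int_{\mathbb R}[\varphi(x+z)-\varphi(x)]\,dx\,dz=\frac{y^2}{2}\varphi(\infty).$$

The integrand on the left is nonnegative. Setting $y=X-m$ and applying Tonelli's theorem gives

$$\int_{\mathbb R}M(x)\,dx\le\frac{(1+c)\sigma^2}{2}.\tag{3.11}$$

Put $\Gamma=\gamma-cm$. By (2.2) and (3.5), $\Gamma=H+cd\ge0$. By (3.3) and the Lipschitz bound on $J$,

$$M(x)\ge J(x-m)-f(x)\ge J(x)-cm-f(x).$$

For $x\ge0$ apply (3.4). For $x\le0$ use $f(x)=0$ and $J(x)\ge\gamma+cx$. The result is

$$M(x)\ge\begin{cases}(\Gamma-x)^+,&x\ge0,\\(\Gamma+cx)^+,&x\le0.\end{cases}\tag{3.12}$$

If $c=0$, then (3.11) and (3.12) force $H=\Gamma=0$. If $c>0$, they give $\Gamma^2(1+1/c)\le(1+c)\sigma^2$, and so

$$4c\,dH\le(H+cd)^2\le c\,\sigma^2.$$

This proves the following statement, which is trivial when $d=0$.

**Theorem 3.** *If $m\ge0$, every equilibrium of Model 1 satisfies*

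$$d\,H=d\,(R+u)\le\frac{\sigma^2}{4}.\tag{3.13}$$

Theorems 1 and 3 together give (1.1).

For a fixed batch we have $R\ge0$, so (3.13) requires $\sigma^2\ge4ud$. **Equality in (3.13) is attained for every triple with $u\ge d>0$ and $\sigma^2\ge4ud$.** To see this, put

$$H_0=\frac{\sigma^2}{4d},\qquad g=u+d,\qquad b=2H_0-u+d,\qquad p=\frac{d}{H_0+d}.$$

Let $X=-b$ with probability $p$, and $X=g$ otherwise. Since $g+b=2(H_0+d)$, this law has mean $u-d$ and variance $\sigma^2$. Also $p\le g/(g+b)$. The demand $v-X$ is nonnegative whenever $v\ge g$.

For $0\le s\le b$, each downward step in (2.3) empties the reserve. Hence $Z$ has the law of $\min(g\kappa,s)$, where $P\{\kappa\ge j\}=(1-p)^j$. Bernoulli's inequality gives, for $x\ge0$,

$$P\{g\kappa>x\}\ge1-p\Big(1+\frac xg\Big)\ge\frac{b-x}{g+b}.$$

The mean $\mathbb EZ$ is continuous in $s$ and vanishes at $s=0$. At $s=b$ it is at least

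$$\frac{b^2}{2(g+b)}\ge\frac{b-g}{2}=H_0-u\ge0.$$

Some $s\in[0,b]$ therefore has $R=H_0-u$. Its lost demand is $p(b-R)=d$, its lost supply is $u$ by (2.2), and $H=H_0$.

Letting $\sigma\to\infty$ with $u,d$ fixed also shows that the value $K(\rho)=1/4$ in (1.1) cannot be lowered for any $\rho\ge1$.

**Independence is essential.** Take an integer $s\ge1$ in (2.3), and let the input depend on the state. Below $s$, let $X=\pm1$ with equal probabilities. At $s$, let $X=-s$ with probability $1/(1+s^2)$, and $X=1/s$ otherwise. The conditional mean is always $0$ and the conditional variance is always $1$.

Between successive drops from $s$ to $0$, the chain spends on average $2(s-k)$ steps at each $k<s$ and $1+s^2$ steps at $s$. It loses on average $s$ units of demand. Thus $d\sim1/(2s)$ and $R\sim2s/3$ as $s\to\infty$, so $dR\to1/3>1/4$.

### 3.3. Continuous Time Parameter

Let $(X_t)$ be a Lévy process with $\mathbb EX_1=m$ and $\operatorname{Var}X_1=\sigma^2\in(0,\infty)$. Let $Z_t=X_t+L_t-U_t$ be its reflection in $[0,s]$, where $s>0$, started at $0$. The equilibrium quantities are the limits [1]

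$$R=\lim_{t\to\infty}\mathbb EZ_t,\qquad u=\lim_{t\to\infty}\frac{\mathbb EU_t}{t},\qquad d=\lim_{t\to\infty}\frac{\mathbb EL_t}{t}=u-m.$$

Assume $d>0$.

We use one standard fact. On a bounded time interval, the map from a càdlàg input path to $(Z,L,U)$ is continuous in the uniform norm [19, Section 14.8]. The map commutes with time changes, so it is also continuous in the Skorokhod $J_1$ topology.

Reflect the step paths $t\mapsto X_{\lfloor nt\rfloor/n}$, and call the result $(Z^n,L^n,U^n)$. For an integer $T$, these step paths converge to $X$ in $J_1$ on $[0,T]$. Hence $(Z^n_T,U^n_T)\to(Z_T,U_T)$ almost surely.

Let $R^{(n)},u^{(n)},d^{(n)}$ belong to an equilibrium of (2.3) with steps distributed as $X_{1/n}$. The chain started at $0$ stays below the stationary chain driven by the same input. Therefore $\mathbb EZ^n_T\le R^{(n)}$ and $\mathbb EU^n_T\le nTu^{(n)}$. Fatou's lemma, followed by $T\to\infty$, gives

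$$\liminf_n R^{(n)}\ge R,\qquad \liminf_n nu^{(n)}\ge u,\qquad \liminf_n nd^{(n)}\ge d.$$

The last inequality uses $nd^{(n)}=nu^{(n)}-m$. Theorems 1 and 3 give

$$R^{(n)}\le\frac{\sigma^2+m^2/n}{2}\int_0^1\frac{x\,dx}{nu^{(n)}+\mu x}\quad(m<0),\qquad R^{(n)}\le\frac{\sigma^2}{4nd^{(n)}}\quad(m\ge0).$$

Both right sides decrease in the loss rate. Passing to the limit yields $dR\le K(u/d)\sigma^2$.

For $0<u<d$, equality holds for Brownian motion with $s=\frac{\sigma^2}{2\mu}\log(d/u)$, by (3.9).

For $u\ge d>0$, take $X_t=(u+d)t-bP_t$, where $b=\sigma^2/(2d)$ and $P$ is a Poisson process of rate $\nu=4d^2/\sigma^2$. This input has mean $u-d$ and variance $\sigma^2$ per unit time. Put

$$s=\frac{u+d}{\nu}\log\Big(1+\frac du\Big)\le b\,\frac{u+d}{2u}\le b.$$

Every jump empties the pool. In equilibrium $Z=\min((u+d)E,s)$, with $E$ exponential of rate $\nu$. Thus $P\{Z=s\}=u/(u+d)$, the overflow rate is $u$, and $R=d/\nu=\sigma^2/(4d)$. The extremal problem is therefore solved exactly.

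**Theorem 4.** *Fix $u,d,\sigma>0$. Among all finite capacities and all Lévy inputs with variance rate $\sigma^2$ that produce the loss rates $u$ and $d$, the maximum of the mean content is $K(u/d)\,\sigma^2/d$.*

## 4. THE RESERVE OF THE SHARING ECONOMY SYSTEM

Return to a fixed batch platform in discrete time, with $\sigma>0$. By (2.2), one side of the market loses at least $\mu$ per cycle, whatever the reserve. The reserve controls the additional loss $\ell=\min(u,d)$, which both sides suffer. For $\varepsilon>0$ define the strictly decreasing function

$$s^*(\varepsilon)=\frac{\sigma^2}{4\varepsilon}-\varepsilon-\mu+\frac{\sigma^2+\mu^2}{2}\int_0^1\frac{x\,dx}{\varepsilon+\mu x}.\tag{4.1}$$

Let $s_0(\varepsilon)$ be the supremum of the reserves $s$ at which some net input with $|\mathbb EX|=\mu$ and variance $\sigma^2$ has $\ell>\varepsilon$. Take $s_0=0$ if there is none. Thus $s_0$ is the best possible distribution-free reserve requirement.

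**Theorem 5.** *For fixed batch platforms the following hold.*

*(i) If $s\ge s^*(\varepsilon)$, then $\ell\le\varepsilon$.*

*(ii) $s_0(\varepsilon)\ge\sigma^2/(4\varepsilon)-\varepsilon-\mu$.*

*(iii) As $(\mu+\varepsilon)/\sigma\to0$, we have $\limsup s^*(\varepsilon)/s_0(\varepsilon)\le7/5$. The ratio tends to $1$ if, in addition, $\mu/\varepsilon$ tends to $0$ or to $\infty$.*

*Proof.* (i) Suppose $\ell>0$. By the congruence (2.4) we may assume $u=\ell$ and $d=\ell+\mu$. Apply Theorem 1 to Model 1, or Theorem 3 if $\mu=0$, and apply Theorem 3 to Model 2:

$$R\le\frac{m_2}{2}\int_0^1\frac{x\,dx}{\ell+\mu x},\qquad s-R\le\frac{\sigma^2}{4\ell}-\ell-\mu.$$

Adding gives $s\le s^*(\ell)$. Hence $\ell>\varepsilon$ implies $s<s^*(\varepsilon)$.

(ii) We may assume that the right side is positive. Use the extremal platform of Section 3.2 with $d=\varepsilon'$ and $u=\varepsilon'+\mu$, where $\varepsilon'$ is slightly larger than $\varepsilon$. Its reserve satisfies $s\ge R=\sigma^2/(4\varepsilon')-\varepsilon'-\mu$. Let $\varepsilon'\downarrow\varepsilon$.

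(iii) Put $r=\mu/\varepsilon$ and $Q(r)=\int_0^1x(1+rx)^{-1}dx$. Expressions at $\mu=0$ are read by continuity.

Take $X=\pm\delta$ with $\delta=\sqrt{m_2}$ and mean $-\mu$, and let $s=k\delta$. The truncated geometric law gives

$$\ell=\mu\Big/\Big[\Big(\frac{\delta+\mu}{\delta-\mu}\Big)^{k+1}-1\Big].$$

Choose the largest $k$ with $\ell>\varepsilon$. Then

$$s_0\ge\frac{\delta\log(1+r)}{\log\frac{\delta+\mu}{\delta-\mu}}-2\delta=(1-o(1))\,\frac{\sigma^2}{2\varepsilon}\,\frac{\log(1+r)}{r}.$$

The error is uniform in $r$, because the main term is at least $\sigma^2/(2(\varepsilon+\mu))$. Together with (ii) and (4.1), this gives

$$1\le\frac{s^*}{s_0}\le(1+o(1))\,\frac{1+2Q(r)}{\max\{1,\ 2\log(1+r)/r\}}.\tag{4.2}$$

The last fraction tends to $1$ as $r\to0$ and as $r\to\infty$. It remains to bound it by $7/5$.

For $r\ge5/2$ it is at most $1+2Q(5/2)$. This is less than $7/5$, since $Q(r)=(r-\log(1+r))/r^2$ and $\log(7/2)>5/4$.

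For $r\le5/2$, put $t=\log(1+r)$. The fraction is at most

$$\frac{r\,(1+2Q(r))}{2t}=\frac{e^t-1}{2t}+\Big(\frac1t-\frac1{e^t-1}\Big).$$

The first term on the right has derivative at least $1/4$. The bracket is the mean of the density proportional to $e^{-tx}$ on $[0,1]$. Its derivative is minus the variance of that density, hence at least $-1/4$. The sum is therefore nondecreasing, and at $r=5/2$ it is less than $1+2Q(5/2)<7/5$. ∎

The Brownian approximation thus behaves differently in its two uses. When supply is below demand, it safely bounds the mean reserve at a given loss. As a rule for choosing capacity, it prescribes a reserve of order $\log(1/\varepsilon)$ for fixed $\mu>0$, whereas part (ii) shows that order $1/\varepsilon$ can be necessary.

## 5. SUPPLIER CONTRACT CASE WITH GENERAL POSTING TIMES

### 5.1. $G^v/M/1/w$ Platform Operations

Let $1\le v\le w$ be integers. Postings are separated by i.i.d. durations $T$ with mean $a>0$ and finite variance. Customers arrive as an independent Poisson process of rate $\lambda>0$. Then

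$$m=v-\lambda a,\qquad \sigma^2=\lambda a+\lambda^2\operatorname{Var}T.\tag{5.1}$$

The embedded chain is finite and can reach $0$ from every state, so its equilibrium is unique. The long-run fraction of customers lost is $d/(\lambda a)$.

Let $\mathcal Z$ be the pool size under the time average distribution. The objective function (4.6) of [12] is

$$\phi=c_H\,\mathbb E\mathcal Z+c_R\,\mathbb E(\mathcal Z-v)^++\frac{c_D\lambda}{va},$$

with nonnegative cost coefficients. During a cycle the pool never exceeds $Y$, and the length of the cycle is independent of $Y$. Hence $\mathbb E(\mathcal Z-v)^+\le R$.

For the holding term, put $q(y)=y(y+1)/2$. A customer who finds $y$ suppliers lowers $q$ by $y$. A posting raises $q$ by $WI+W(W+1)/2$, where $W=\min(v,w-I)$ is the accepted batch. Balancing the two effects gives

$$\lambda a\,\mathbb E\mathcal Z=\mathbb E\big[WI+W(W+1)/2\big].$$

Since $W$ is a nonincreasing function of $I$, we have $\mathbb E[WI]\le H\,\mathbb EW$. Also $W\le v$ and $\mathbb EW=\lambda a-d$. Consequently

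$$\phi\le c_H\Big(1-\frac{d}{\lambda a}\Big)\Big(\overline R+u+\frac{v+1}{2}\Big)+c_R\,\overline R+\frac{c_D\lambda}{va},\tag{5.2}$$

where $u=d+v-\lambda a$ and

$$\overline R=\begin{cases}K(u/d)\,m_2/d,&v<\lambda a,\\ \sigma^2/(4d)-u,&v\ge\lambda a.\end{cases}$$

Given the service level, the bound (5.2) depends on the posting law only through its mean and variance.

### 5.2. Choosing the Company Reserve

Suppose that at most a fraction $\eta$ of customers may be lost. Choose any $v>(1-\eta)\lambda a$, and put $\varepsilon=\eta\lambda a-(\lambda a-v)^+$. By Theorem 5, every reserve $w-v\ge\max\{0,s^*(\varepsilon)\}$ meets the target.

Take $\lambda=2.2$ and $a=1.3$ as in [12], with $\operatorname{Var}T=a^2$ and $\eta=0.05$. Then $\sigma^2=11.0396$. For $v=3$ we have $\mu=0.14$ and $\varepsilon=0.143$, and (4.1) gives $s^*\approx30.98$. The capacity $w=34$ therefore meets the target under **every** posting law with these two moments. For $v=4$ the formula gives $s^*\approx21.94$, so $w=26$ suffices.

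For comparison, take $v=3$ with exponential posting times. The balance equations are $\lambda a\,\pi_k=\pi_{k-1}+\pi_{k-2}+\pi_{k-3}$ for $1\le k\le w$, with $\pi_j=0$ for $j<0$. They show that the lost fraction $\pi_0$ first falls below $0.05$ at $w=27$. Seven further places protect the platform against all posting laws with the same two moments.

## 6. CONCLUSIONS

For independent i.i.d. supply and demand with finite variances, the loss rates and two moments control the mean content of a finite pool through (1.1). Its coefficient is optimal at every positive loss ratio. The worst case is known exactly for Lévy inputs, and for fixed batch platforms whose supply is at least their demand. Applying the two branches of the inequality to the two congruent models gives an explicit reserve for general posting times.

Two finer questions remain open here. In discrete time with $m<0$, the bound (3.10) is approached in heavy traffic, and we have not found the exact maximum for each fixed $(m,\sigma^2,u)$. The best distribution-free reserve $s_0$ is determined in heavy traffic only within the factor $7/5$, except in the two limiting regimes of Theorem 5.
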